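# Primal-Dual Rates without a Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dünner, Forte, Takáč and Jaggi (2016) showed that a convergence rate for the objective $f(A\alpha)+g(\alpha)$ carries over to the duality gap, whichever algorithm produced the iterates. We give a simpler proof. Moving one affine function from $f$ to $g$ makes both terms nonnegative and the optimal value zero. The result then follows because a nonnegative smooth function has a small gradient wherever its value is small. No step size is tuned, and the dual objective is never estimated. Two constants in the original statements are too small. We show this by an example, and prove the statements with the best possible constants.

## 1. Introduction

Convergence analyses usually bound the suboptimality of an iterate, which a user cannot observe. The duality gap can be computed, and it bounds the suboptimality from above. To serve as a stopping rule, however, it must also become small.

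The main result of Dünner et al. (2016), cited below as DFTJ, guarantees this for problems
$$\min_{\alpha\in\mathbb R^n}\ f(A\alpha)+g(\alpha)$$
with $f$ smooth and convex, and $g$ convex. It consists of their Theorems 2–4, where $g$ is strongly convex or has bounded domain, and their Theorem 6, which extends it to problems such as the Lasso. We prove all of these and keep their numbering.

**Contributions.**

- We derive the main result from a normalization, two textbook facts with one-line proofs, and the inequality $2\sqrt{xy}\le x+y$. The argument (Appendix B) covers arbitrary norms and randomized algorithms.
- The resulting constants are optimal. Theorem 2 is obtained exactly as printed. Theorems 3 and 4 are false as printed, by a factor of 2 and 4 respectively in one constant. We prove the corrected versions under the original hypotheses.
- The separate per-step lemma that DFTJ prove for coordinate descent becomes unnecessary. The one-dimensional case of our main lemma takes its place.

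## 2. Related Work

**Proofs by a Frank–Wolfe step.** DFTJ choose a subgradient $u$ of $g^*$ and bound the objective at $\alpha+s(u-\alpha)$. They then select a different $s\in[0,1]$ for each theorem. This device also appears in Shalev-Shwartz and Zhang (2013) and Bach (2015). Lacoste-Julien and Jaggi (2015, Theorem 2) use it when $g$ is an indicator function, and already have the correct dependence on the diameter. Lee and Chang (2020, Theorem 3) give a similar conversion for empirical risk minimization. Our contribution is the proof, and we do not claim the constants as new.

**Proofs through the dual solution.** A second approach bounds the distance from $\nabla f(A\alpha)$ to the dual solution, and then uses regularity of the dual objective. See Beck and Teboulle (2014), Lu and Johansson (2015), and Frostig et al. (2015, Lemma B.1), whose bound is quadratic in the condition number. The closest work to ours is Liu, Lodi and Shafiee (2026, Theorem 3.9 and Proposition 3.11). They note the analogy with Fact 2 below, and reach the gap through a quadratic upper bound on the dual objective.

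**Ideas we borrow.** Subtracting a tangent plane and then bounding the gradient by the function value is classical (Nesterov, 2004, Theorem 2.1.5). Xiao and Zhang (2014) apply it at the solution of a composite problem. Our splitting of the suboptimality into two nonnegative parts is the Fenchel–Young decomposition at the dual solution; see Aubin-Frankowski and De Castro (2026, Theorem 1).

**What is simpler here.** Compared with the first approach, we need no subgradient of $g^*$, no estimate along a segment, and no step size to tune and keep within $[0,1]$. We use instead the first-order condition at a minimizer. Compared with the second, we need no duality between smoothness and strong convexity, and no estimate of the dual objective. We keep both parts of the suboptimality, and this is what makes the constants sharp.

## 3. Setup and Primal-Dual Structure

Let $A\in\mathbb R^{d\times n}$, and fix norms $\|\cdot\|_f$ on $\mathbb R^d$ and $\|\cdot\|_g$ on $\mathbb R^n$. Throughout, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The function $f:\mathbb R^d\to\mathbb R$ is convex and $1/\beta$-smooth, that is,
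$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac1{2\beta}\|v\|_f^2\qquad\text{for all }x,v.$$
We call $g$ *$\mu$-strongly convex* if $g(u)\ge g(\alpha)+\langle z,u-\alpha\rangle+\frac\mu2\|u-\alpha\|_g^2$ for all $u,\alpha$ and all $z\in\partial g(\alpha)$. Put
$$\sigma:=\max_{\alpha\ne0}\frac{\|A\alpha\|_f^2}{\|\alpha\|_g^2},\qquad M:=\frac\sigma\beta .$$

The problem and its dual are to minimize
$$\mathcal D(\alpha):=f(A\alpha)+g(\alpha),\tag{A}$$
$$\mathcal P(w):=f^*(w)+g^*(-A^\top w).\tag{B}$$
As in DFTJ, $\alpha^\star$ denotes a minimizer of (A). One always exists when $g$ is strongly convex or has bounded domain. We write $\delta(\alpha):=\mathcal D(\alpha)-\mathcal D(\alpha^\star)$.

**Duality Gap.** For $\alpha\in\operatorname{dom}g$, let $w(\alpha):=\nabla f(A\alpha)$ and $G(\alpha):=\mathcal P(w(\alpha))+\mathcal D(\alpha)$. The supremum defining $f^*(w(\alpha))$ is attained at $A\alpha$. Writing out the definition of $g^*$ therefore gives
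$$G(\alpha)=\sup_{u\in\operatorname{dom}g}\Big[g(\alpha)-g(u)+\langle\nabla f(A\alpha),A(\alpha-u)\rangle\Big].\tag{1}$$
The choice $u=\alpha^\star$ and convexity of $f$ show that $G\ge\delta$.

**Elementary Facts.** The following are proved in Appendix A. The third serves only to translate the hypothesis of DFTJ into a bound on the diameter.

- *Fact 1.* $-A^\top w(\alpha^\star)\in\partial g(\alpha^\star)$.
- *Fact 2.* If $f\ge0$, then $\langle\nabla f(x),v\rangle\le\sqrt{2f(x)/\beta}\;\|v\|_f$ for all $x,v$.
- *Fact 3.* If $g^*$ is $L$-Lipschitz in the norm dual to $\|\cdot\|_g$, then $\operatorname{dom}g$ has $\|\cdot\|_g$-diameter at most $2L$.

## 4. Primal-Dual Guarantees for Arbitrary Algorithms

All rates follow from one lemma about a single point.

**Lemma 1.** *Let $\alpha\in\operatorname{dom}g$.*

*(i) If $g$ is $\mu$-strongly convex with $\mu>0$, then*
$$G(\alpha)\le\Big(1+\frac M\mu\Big)\,\delta(\alpha).$$

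*(ii) If $\operatorname{dom}g$ has diameter at most $\rho$, then for every $\epsilon>0$,*
$$G(\alpha)\le\frac\epsilon2+\max\Big\{1,\frac{M\rho^2}{\epsilon}\Big\}\,\delta(\alpha).$$

The idea is that neither $G$ nor $\delta$ changes when an affine function is moved from $f$ to $g$. We may therefore assume that $f,g\ge0$ and $\min\mathcal D=0$. A small objective then forces $f(A\alpha)$ and $g(\alpha)$ to be small separately, and Fact 2 makes the gradient in (1) small too.

Both bounds are affine in $\delta$, so they pass directly to expectations.

### 4.1 Linear Convergence Rates

Suppose that the possibly random iterates satisfy, for some $C\in(0,1]$ and $D\ge0$,
$$\mathbb E\,\delta(\alpha^{(t)})\le(1-C)^tD.\tag{2}$$

#### 4.1.1 Case I. Strongly convex $g$

**Theorem 2.** *Assume (2), and let $g$ be $\mu$-strongly convex with $\mu>0$. Then $\mathbb E\,G(\alpha^{(t)})\le\epsilon$ whenever*
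$$t\ge\frac1C\log\frac{D(\sigma/\beta+\mu)}{\mu\epsilon}.$$

#### 4.1.2 Case II. Convex $g$ with bounded domain

**Theorem 3.** *Assume (2), and let $\operatorname{dom}g$ have diameter at most $\rho$. In particular, one may take $\rho=2L$ if $g^*$ is $L$-Lipschitz. Then $\mathbb E\,G(\alpha^{(t)})\le\epsilon$ whenever*
$$t\ge\frac1C\log\frac{2D\max\{1,\ \sigma\rho^2/(\beta\epsilon)\}}{\epsilon}.$$

### 4.2 Sub-Linear Convergence Rates

Now suppose that, for a constant $C$ and a positive function $D(t)$,
$$\mathbb E\,\delta(\alpha^{(t)})\le C/D(t).\tag{3}$$

**Theorem 4.** *Assume (3), and let $\rho$ be as in Theorem 3. Then $\mathbb E\,G(\alpha^{(t)})\le\epsilon$ whenever*
$$D(t)\ge\max\Big\{\frac{2C\beta}{\sigma\rho^2},\ \frac{2C\sigma\rho^2}{\beta\epsilon^2}\Big\}.$$

### 4.3 Sharpness of the Constants

DFTJ print Theorem 3 with $2L^2$ in place of $\rho^2$, and Theorem 4 with $L^2$. Their proofs use these values as bounds on the squared distance between two points in a ball of radius $L$, but that quantity can be $4L^2$. Our statements give the printed thresholds whenever the squared diameter is as small as those proofs assume. In general, no proof can give them.

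**Proposition 5.** *The factor $1+M/\mu$ in Lemma 1(i) is attained. For $L$-Lipschitz $g^*$, Theorems 3 and 4 both become false if $\rho^2$ is replaced by $\gamma L^2$ with any $\gamma\in[1,4)$.*

## 5. Extension to Non-Lipschitz Conjugates

### 5.1 Lipschitzing Trick

For an unbounded domain, DFTJ replace $g$ by the function $\bar g$ that equals $g$ on a set $\mathcal B$ and $+\infty$ elsewhere. Let $\bar G$ be the gap of the modified problem, so that the supremum in (1) runs over $\mathcal B\cap\operatorname{dom}g$. The restriction enters only the certificate, and the iterates are those of the original run.

**Theorem 6.** *Let $\mathcal B$ be a closed convex set that contains all iterates and on which $\|\cdot\|_g\le L$. The iterates have the same objective values in the modified problem, and each of the rates (2), (3) carries over to it. Theorems 3 and 4 then hold for $\bar G$ with $\rho=2L$. If $\mathcal B$ contains a minimizer of (A), then also $\bar G\ge\delta$ at every iterate.*

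**Corollary 7.** *Suppose that the algorithm is monotone and the level set $\{\mathcal D\le\mathcal D(\alpha^{(k)})\}$ is bounded. Then Theorem 6 applies from time $k$ on, with this level set as $\mathcal B$.*

### 5.2 Norm-Regularized Problems

Let $f\ge0$ and $g=\lambda\|\cdot\|_g$, and start a monotone algorithm at $0$. The ball of radius $L=f(0)/\lambda$ contains all iterates and all minimizers. For this ball, (1) reads
$$\bar G(\alpha)=\langle w(\alpha),A\alpha\rangle+\lambda\|\alpha\|_g+L\big[\|A^\top w(\alpha)\|_*-\lambda\big]_+,$$
where $\|\cdot\|_*$ is dual to $\|\cdot\|_g$. Theorem 6 thus gives rates for the Lasso and group Lasso certificates of DFTJ.

## 6. Coordinate Descent Algorithms

This section is a further application of Lemma 1, and the main result does not depend on it. Let $g(\alpha)=\sum_i g_i(\alpha_i)$, and let the columns of $A$ satisfy $\|A_{:i}\|_f\le R$. Starting from $\alpha^{(0)}\in\operatorname{dom}g$, each step minimizes $\mathcal D$ exactly over a uniformly random coordinate.

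Write $e_t:=\mathbb E\,\delta(\alpha^{(t)})$. Let $\bar\alpha$ and $\bar w$ be the averages of $\alpha^{(t)}$ and $w(\alpha^{(t)})$ over $T_0\le t<T$.

**Theorem 8.** *Let every $g_i$ be $\mu$-strongly convex with $\mu>0$, and put $N:=n+nR^2/(\mu\beta)$. If $T\ge N\log(Ne_0/\epsilon)$, then $\mathbb E\,G(\alpha^{(T)})\le\epsilon$. If $T>T_0\ge N\log\frac{Ne_0}{(T-T_0)\epsilon}$, then $\mathbb E[\mathcal P(\bar w)+\mathcal D(\bar\alpha)]\le\epsilon$.*

**Theorem 9.** *Let every $g_i^*$ be $L$-Lipschitz, and put*
$$H:=\frac{4n^2L^2R^2}\beta,\qquad t_0:=\max\Big\{0,\ n\log\frac{2ne_0}H\Big\},\qquad T_0:=\Big\lceil t_0+\frac{4H}\epsilon\Big\rceil .$$
*Then $e_t\le\epsilon/2$ for $t\ge T_0$. If $T\ge t_0+n+5H/\epsilon$, then $\mathbb E[\mathcal P(\bar w)+\mathcal D(\bar\alpha)]\le\epsilon$.*

**Remark 1.** These are the iteration counts of DFTJ. They state the averaged bounds for $G(\bar\alpha)$, while their argument bounds $\mathcal P(\bar w)+\mathcal D(\bar\alpha)$. The two agree when $f$ is quadratic, as for the Lasso and the SVM. For other $f$, the averaged bounds are claimed here only for the pair $(\bar w,\bar\alpha)$.

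## 7. Conclusions

Once both terms of the objective are normalized to vanish at the solution, the gap can be bounded directly from its definition. This gives the algorithm-independent rates with optimal constants. Strong convexity enters only through quadratic growth of the normalized $g$ about $\alpha^\star$, so Theorem 2 also holds under that weaker assumption.

# Appendix

## A. Elementary Facts

*Fact 1.* For $u\in\operatorname{dom}g$ and $\tau\in(0,1]$, optimality of $\alpha^\star$ and convexity of $g$ give
$$0\le f\big(A\alpha^\star+\tau A(u-\alpha^\star)\big)-f(A\alpha^\star)+\tau\big(g(u)-g(\alpha^\star)\big).$$
Divide by $\tau$ and let $\tau\to0$.

*Fact 2.* The quadratic $\tau\mapsto f(x)+\tau\langle\nabla f(x),v\rangle+\tau^2\|v\|_f^2/(2\beta)$ is at least $f(x+\tau v)\ge0$ on $\mathbb R$, so its discriminant is nonpositive.

*Fact 3.* For $u\in\operatorname{dom}g$ and all $z$, we have $\langle z,u\rangle-g(u)\le g^*(z)\le g^*(0)+L\|z\|_*$. Scaling $z$ to infinity gives $\langle z,u\rangle\le L\|z\|_*$ for all $z$, so $\|u\|_g\le L$. ∎

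## B. Proof of Lemma 1

Let $w^\star:=w(\alpha^\star)$, and replace $f$ and $g$ by
$$f(x)-f(A\alpha^\star)-\langle w^\star,x-A\alpha^\star\rangle\qquad\text{and}\qquad g(u)-g(\alpha^\star)+\langle w^\star,A(u-\alpha^\star)\rangle .$$
The added terms cancel in $\delta$ and in (1), and the hypotheses are unaffected. Now $f\ge0$ by convexity, $g\ge0$ by Fact 1, and $f(A\alpha^\star)=g(\alpha^\star)=0$.

Fix $u\in\operatorname{dom}g$ and put
$$a:=f(A\alpha),\qquad b:=g(\alpha),\qquad c:=g(u).$$
These numbers are nonnegative, and $\delta(\alpha)=a+b$. By Fact 2, the bracket in (1) is at most
$$b-c+\sqrt{2Ma}\;\|\alpha-u\|_g.\tag{4}$$

(i) Since $0\in\partial g(\alpha^\star)$, strong convexity gives $\|\alpha-\alpha^\star\|_g\le\sqrt{2b/\mu}$ and $\|u-\alpha^\star\|_g\le\sqrt{2c/\mu}$. With $\kappa:=M/\mu$, the triangle inequality bounds (4) by
$$b-c+2\sqrt{\kappa ab}+2\sqrt{\kappa ac}\ \le\ b-c+(a+\kappa b)+(\kappa a+c)\ =\ (1+\kappa)(a+b).$$

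(ii) Here (4) is at most
$$b+\rho\sqrt{2Ma}\ \le\ \frac\epsilon2+\frac{M\rho^2}\epsilon\,a+b\ \le\ \frac\epsilon2+\max\Big\{1,\frac{M\rho^2}\epsilon\Big\}(a+b).$$

Neither bound depends on $u$, so both hold for $G(\alpha)$. ∎

## C. Proofs of Theorems 2, 3 and 4

Either rate implies that $\alpha^{(t)}\in\operatorname{dom}g$ almost surely, so we may take expectations in Lemma 1. We also use $(1-C)^t\le\exp(-Ct)$.

*Theorem 2.* The condition on $t$ gives $(1+M/\mu)\,\mathbb E\,\delta(\alpha^{(t)})\le\epsilon$. Apply Lemma 1(i).

*Theorem 3.* The condition on $t$ gives
$$\max\{1,M\rho^2/\epsilon\}\ \mathbb E\,\delta(\alpha^{(t)})\le\epsilon/2.\tag{5}$$
Apply Lemma 1(ii).

*Theorem 4.* The two lower bounds on $D(t)$ have geometric mean $2C/\epsilon$. Hence $D(t)\ge\frac{2C}\epsilon\max\{1,M\rho^2/\epsilon\}$, and (3) gives (5) again. ∎

## D. Proof of Proposition 5

Take $n=d=1$ and $A=1$. For $f(x)=Mx^2/2$ and $g(\alpha)=\mu\alpha^2/2$, we have $\delta(\alpha)=(M+\mu)\alpha^2/2$ and $G(\alpha)=(M+\mu)^2\alpha^2/(2\mu)$. This is equality in Lemma 1(i).

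Next let $f(x)=\frac12(x-\frac12)^2$, and let $g$ be the indicator function of $[-1,1]$. Then $g^*=|\cdot|$, $\beta=\sigma=L=1$ and $\alpha^\star=\frac12$. Moreover,
$$\delta(1)=\tfrac18,\qquad G(1)=\max_{|u|\le1}\tfrac12(1-u)=1.$$
Fix an integer $k\ge0$ and an accuracy $\epsilon\in(\sqrt\gamma/2,1)$. Let $\alpha^{(t)}=1$ for $t\le k$, and $\alpha^{(t)}=\alpha^\star$ afterwards. Then $G(\alpha^{(k)})>\epsilon$. Yet both thresholds, with $\gamma$ in place of $\rho^2$, are met at $t=k$:

- Rate (2) holds with any $C\in(0,1)$ and $D=\frac18(1-C)^{-k}$. The argument of the logarithm in Theorem 3 is $\frac\gamma{4\epsilon^2}(1-C)^{-k}$, which is below $1$ for small $C$.
- Rate (3) holds with $D(t)=t+1$ and $C=(k+1)/8$. The condition of Theorem 4 becomes $1\ge\max\{\frac1{4\gamma},\frac\gamma{4\epsilon^2}\}$, which is true. ∎

## E. Proofs of Theorem 6 and Corollary 7

The two objectives agree on $\mathcal B$, and restriction cannot lower the minimum. The suboptimality of an iterate therefore does not increase, so (2) and (3) carry over. The function $\bar g$ is proper, closed and convex, and its domain has diameter at most $2L$. Hence Theorems 3 and 4 apply.

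If $\mathcal B$ contains a minimizer of (A), the two suboptimalities coincide at the iterates, which gives $\bar G\ge\delta$.

For the corollary, the level set is closed and convex, and it contains every later iterate. ∎

## F. Convergence Results for Coordinate Descent

Fix $\alpha$ and $i$. Minimizing $f(A\alpha+(\tau-\alpha_i)A_{:i})+g_i(\tau)$ over $\tau\in\mathbb R$ is an instance of (A) with $\sigma\le R^2$. At $\tau=\alpha_i$, its suboptimality $\delta_i$ is the decrease achieved by a step in coordinate $i$. Thus $\mathbb E\sum_i\delta_i=n(e_t-e_{t+1})$ at $\alpha=\alpha^{(t)}$. By (1), the gaps of these $n$ problems add up to $G(\alpha)$.

Apply Lemma 1 to each of them, using accuracy $\eta/n$ and $\rho=2L$ in case (ii). Summing over $i$ and taking expectations gives, respectively,
$$e_t\le\mathbb E\,G(\alpha^{(t)})\le N(e_t-e_{t+1}),\tag{6}$$
$$e_t\le\mathbb E\,G(\alpha^{(t)})\le\frac\eta2+\max\Big\{n,\frac H\eta\Big\}(e_t-e_{t+1})\qquad\text{for all }\eta>0.\tag{7}$$
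By convexity, $\mathcal P(\bar w)+\mathcal D(\bar\alpha)$ is at most the average of $G(\alpha^{(t)})$ over $T_0\le t<T$. The remaining steps follow the pattern of Shalev-Shwartz and Zhang (2013).

### F.1 Proof of Theorem 8

By (6), $e_t\le\exp(-t/N)\,e_0$ and $\mathbb E\,G(\alpha^{(T)})\le Ne_T$. Averaging (6) bounds $\mathbb E[\mathcal P(\bar w)+\mathcal D(\bar\alpha)]$ by $Ne_{T_0}/(T-T_0)$. Both claims follow. ∎

### F.2 Proof of Theorem 9

With $\eta=H/n$, inequality (7) gives
$$e_{t+1}-\frac H{2n}\le\Big(1-\frac1n\Big)\Big(e_t-\frac H{2n}\Big).$$
Hence $e_t\le\frac H{2n}+\exp(-t/n)\,e_0\le H/n$ for $t\ge t_0$.

The sequence $e_t$ is nonincreasing, so we need to bound it only while it is positive. For $t\ge t_0$, taking $\eta=e_t$ in (7) gives $e_t-e_{t+1}\ge e_t^2/(2H)$, and therefore $1/e_{t+1}\ge1/e_t+1/(2H)$. It follows that
$$\frac1{e_t}\ge\frac{2n+t-\lceil t_0\rceil}{2H}\ge\frac{t-t_0}{2H},$$
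so $e_t\le\epsilon/2$ for $t\ge T_0$.

Finally, the integer $T-T_0$ exceeds $n-1+H/\epsilon$, so it is at least $\max\{n,H/\epsilon\}$. Averaging (7) with $\eta=\epsilon$ yields
$$\mathbb E[\mathcal P(\bar w)+\mathcal D(\bar\alpha)]\le\frac\epsilon2+e_{T_0}\le\epsilon.\qquad∎$$
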